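# A Short Proof That Finding Best Fitting Fixed-Length Substring Patterns Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Density Patterns problem asks for patterns that cover a set of strings while generating as few other strings as possible, up to the length of the longest example. Ono and Ng showed that it is NP-complete for unbounded unions of fixed-length substring patterns. We give a short, self-contained proof. Each edge of a graph is written as two vertex codes padded with zeros, and a single union bound relates density to the size of a vertex cover. The proof works over every alphabet with at least two letters, and uses only strings of logarithmic length.

## 1 Introduction

A set of patterns that covers some examples describes them poorly if it also covers too much else. Ono and Ng [7] measured this by *density*, and studied the problem of finding a densest cover by substring patterns of a given length. They gave polynomial-time algorithms for a bounded number of patterns. Their main complexity result [7, Theorem 7], which we reprove here, is that the problem is NP-complete when this number is unbounded.

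Minimizing the *number* of patterns is NP-hard in several related settings, including primer selection [9], hitting strings with $k$-mers [8], and separating strings by wildcard patterns [6]. Density poses an extra difficulty, because it depends on how the patterns overlap. For example, among the binary strings of length at most 3, five contain $01$ and five contain $10$, but only four contain $00$, and only eight contain at least one of $01$ and $10$. A reduction has to exclude covers that use many patterns but are cheap because of such overlaps.

Ono and Ng, whose proof is the only earlier one we know, reduce from Minimum 3-Set Cover over three letters. They assemble the examples from two families of periodic strings, with boundary letters that depend on the instance. They then divide the candidate patterns into three types, argue that an optimal cover uses only the first type, and estimate its density by two levels of inclusion–exclusion.

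Our simplification is to leave the form of an optimal cover undetermined. From *any* cover we select one pattern for each vertex of some vertex cover, so that the selected patterns cannot occur close together. These patterns alone already generate enough strings. No classification of optimal patterns, exchange argument or inclusion–exclusion is needed.

Several ingredients are borrowed. The plan of making density reflect the number of patterns, the form of the threshold, and the use of an automaton for membership in NP come from [7]. Writing one string per edge and charging a pattern to an endpoint is a standard device; see [6, Lemma 3.11]. Counting strings by a first or last occurrence of a pattern is classical [3].

Section 2 fixes the notation, Section 3 gives two elementary facts about counting, and Section 4 proves the theorem. The only result used without proof is the NP-completeness of Vertex Cover.

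## 2 Preliminaries

Fix a finite alphabet $\Sigma$ containing the letters $0$ and $1$. We write $\Sigma^{=m}$ and $\Sigma^{\le m}$ for the sets of strings of length exactly $m$ and at most $m$, and $\lceil S\rceil$ for the greatest length of a string in a finite set $S$.

A *substring pattern* has the form $x_1tx_2$, where $t$ is a non-empty string and the variables $x_1,x_2$ stand for arbitrary, possibly empty, strings. We identify the pattern with $t$. The solution space $\boldsymbol{Psub}_l^*$ then consists of all sets $T\subseteq\Sigma^{=l}$. The *language* $L(T)$ is the set of strings in which some member of $T$ occurs, and $T$ *covers* $S$ if $S\subseteq L(T)$. Put

$$N_m(T)=|L(T)\cap\Sigma^{\le m}|.$$

A list $w_1,\dots,w_h$ of strings is *$r$-separated* if, whenever $w_i$ and $w_j$ occur in one string at starting positions at most $r$ apart, we have $i=j$ and the two positions are equal.

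## 3 Maximum Density Patterns

If $T$ covers a non-empty set $S$, its *density* is

$$d(T,S)=\frac{|S|}{N_{\lceil S\rceil}(T)}.$$

As in [7], the pattern length is part of the input to the decision problem.

> **Problem** Maximum Density Patterns (MDP) for $\boldsymbol{Psub}_l^*$
>
> **Input:** A non-empty finite set $S$ of strings, an integer $l\ge1$, and a rational number $D$.
>
> **Question:** Does some $T\subseteq\Sigma^{=l}$ cover $S$ with $d(T,S)\ge D$?

### 3.1 Computing density

The first fact is standard. It combines the string matching automaton of [1] with path counting (see [4]).

**Lemma 1.** *For non-empty $T\subseteq\Sigma^{=l}$, the number $N_m(T)$ can be computed in time polynomial in $m$, $l$ and $|T|$.*

*Proof.* Build a deterministic automaton whose states are an accepting sink and the proper prefixes of members of $T$, with the empty prefix as initial state. On the letter $a$, the state $p$ moves to the sink if $pa\in T$, and otherwise to the longest suffix of $pa$ that is a state. Until a member of $T$ occurs, the current state is the longest suffix of the input read so far that is a state. Hence the automaton accepts $L(T)$, and it has at most $l|T|+1$ states.

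The number of strings of length $j+1$ reaching a state is the sum, over its incoming transitions, of the corresponding numbers for length $j$. Compute these $O(m)$-bit numbers for all $j\le m$, and add up those of the sink. □

### 3.2 Bounding density

For $m\ge l$, the number of pairs $(x,y)$ of strings with $|x|+|y|\le m-l$ is

$$W=\sum_{j=0}^{m-l}(j+1)|\Sigma|^j. \tag{1}$$

The second fact says that a pattern contributes at most $W$ strings, and that separated patterns contribute nearly $W$ each.

**Lemma 2.** *Let $l\le m\le 2l$ and $T\subseteq\Sigma^{=l}$.*

*(i) $N_m(T)\le |T|\,W$.*

*(ii) If $T$ contains an $r$-separated list $w_1,\dots,w_h$ with $1\le h^2\le 2^r$, then $N_m(T)>(h-1)W$.*

*Proof.* Every string counted by $N_m(T)$ has the form $xty$ with $t\in T$ and $|x|+|y|\le m-l$. This gives (i).

For (ii), call a string $y$ *bad* if it begins with the last $\delta$ letters of some $w_j$, where $r<\delta\le l$. Among the strings of any given length, the fraction that are bad is at most

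$$h\sum_{\delta=r+1}^{l}|\Sigma|^{-\delta}<h\,2^{-r}\le\frac1h .$$

So, of the $hW$ triples $(x,i,y)$ with $1\le i\le h$ and $|x|+|y|\le m-l$, more than $(h-1)W$ have a $y$ that is not bad. It suffices to show that these triples give distinct strings $xw_iy$.

Suppose that two different such triples satisfy $xw_iy=x'w_jy'$, with $\delta=|x'|-|x|\ge0$. Separation gives $\delta>r$, and we also have $\delta\le m-l\le l$. The occurrence of $w_j$ ends $\delta$ letters after that of $w_i$, so $y$ begins with the last $\delta$ letters of $w_j$. Thus $y$ is bad, a contradiction. □

## 4 Time Complexity of the MDP Problem

**Theorem 1.** *For every fixed alphabet with at least two letters, MDP for $\boldsymbol{Psub}_l^*$ is NP-complete. This holds even when the strings in $S$ are binary and have a common length $O(\log|S|)$.*

*Proof.* Given a cover of $S$, keep one matching pattern for each string in $S$. The result is a cover of polynomial size whose density is no smaller. By Lemma 1 it can be verified in polynomial time, so the problem is in NP.

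For hardness we reduce from the following NP-complete problem [5].

> **Problem** Vertex Cover
>
> **Input:** A simple graph $G$ with vertices $1,\dots,n$ and edge set $E$, and an integer $K$ with $1\le K\le n$.
>
> **Question:** Is there a set of at most $K$ vertices that meets every edge?

We may assume that $G$ has no isolated vertices, so that $2\le n\le2|E|$.

*The construction.* Let $r=2\lceil\log_2n\rceil+2$. Give the vertices distinct binary *codes* $c_1,\dots,c_n$ of length $r$, each beginning and ending with $1$. Let $z=0^{3r}$. For each edge $e=\{u,v\}$ with $u<v$, define

$$s_e=z\,c_u\,z\,c_v\,z .$$

These strings have length $m=11r$. The MDP instance is

$$S=\{s_e\mid e\in E\},\qquad l=7r,\qquad D=\frac{|S|}{KW},$$

with $W$ as in (1). It is computable in polynomial time, and $m=O(\log|S|)$. For a cover $T$, the condition $d(T,S)\ge D$ means exactly that $N_m(T)\le KW$.

The *core* of a string of length $l$ is what remains after deleting $r$ letters from each end. We need two properties of $s_e$.

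**(A)** *The only occurrences of codes in $s_e$ are the two displayed ones.*

Indeed, a code begins and ends with $1$, and is too short to reach across $z$. An occurrence therefore lies inside a displayed code, and fills it because the lengths are equal.

**(B)** *Every substring of $s_e$ of length $l$ has $c_u$ or $c_v$ in its core.*

Number the positions from $0$, so that the codes occupy $[3r,4r)$ and $[7r,8r)$. The substring starts at some $p$ with $0\le p\le4r$, and its core occupies $[p+r,p+6r)$. This contains the first code if $p\le2r$, and the second if $p\ge2r$.

*From a vertex cover to patterns.* Let $C$ be a vertex cover with $|C|\le K$. Then $T=\{zc_uz\mid u\in C\}\subseteq\Sigma^{=l}$ covers $S$, and $N_m(T)\le KW$ by Lemma 2(i).

*From patterns to a vertex cover.* Let $T\subseteq\Sigma^{=l}$ cover $S$ with $N_m(T)\le KW$. For each edge $e$, choose a member of $T$ that occurs in $s_e$. By (B), choose an endpoint of $e$ whose code lies in the core of that member. The distinct chosen endpoints $u_1,\dots,u_h$ form a vertex cover. For each $u_i$, keep one edge $e_i$ for which it was chosen, and let $w_i\in T$ be the string chosen for $e_i$. The edges $e_1,\dots,e_h$ are distinct, since only one endpoint was chosen for each edge.

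We claim that $w_1,\dots,w_h$ is $r$-separated. Suppose that $w_i$ and $w_j$ occur in one string at starting positions at most $r$ apart. Then each of the two occurrences contains the core of the other.

- If $i\ne j$, both $c_{u_i}$ and $c_{u_j}$ occur in each of $w_i$ and $w_j$, and hence in each of $s_{e_i}$ and $s_{e_j}$. By (A), $e_i=\{u_i,u_j\}=e_j$, a contradiction.
- If $i=j$ and the positions differ, then $c_{u_i}$ occurs twice in $w_i$, and hence twice in $s_{e_i}$. This contradicts (A).

This proves the claim. Since $h^2\le n^2\le2^r$ and $m\le2l$, Lemma 2(ii) gives

$$(h-1)W<N_m(T)\le KW .$$

Therefore $h\le K$, and $G$ has a vertex cover of the required size. □

*Remark.* We allowed variables to be empty, as the examples and counts in [7] do. If they must be non-empty, a string is generated exactly when deleting its first and last letters leaves a member of $L(T)$. The number of generated strings of length at most $m+2$ is then $|\Sigma|^2N_m(T)$. The theorem follows under this convention too, on replacing $s_e$ by $0s_e0$ and $D$ by $D/|\Sigma|^2$.

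## 5 Conclusions and Future Work

We proved the NP-completeness theorem of Ono and Ng using the single family of strings $zc_uzc_vz$. Overlaps are controlled by one observation: two nearby occurrences contain each other's vertex codes, and two vertices determine at most one edge.

The proof also locates the optimum. If a smallest vertex cover of $G$ has size $\tau$, then the least value of $N_m(T)$ over all covers of $S$ lies in the interval $((\tau-1)W,\tau W]$. A natural next question is the best ratio within which maximum density can be approximated in polynomial time. For a related objective based on description length, Brāzma, Ukkonen and Vilo [2] obtained a logarithmic ratio.

## References

1. A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18(6):333–340, 1975.
2. A. Brāzma, E. Ukkonen, and J. Vilo. Discovering unbounded unions of regular pattern languages from positive examples. In *Algorithms and Computation (ISAAC)*, 1996.
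3. L. J. Guibas and A. M. Odlyzko. String overlaps, pattern matching, and nontransitive games. *Journal of Combinatorial Theory, Series A*, 30(2):183–208, 1981.
4. S. Kannan, Z. Sweedyk, and S. Mahaney. Counting and random generation of strings in regular languages. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 551–557, 1995.
5. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
6. G. Lancia, L. Mathieson, and P. Moscato. Separating sets of strings by finding matching patterns is almost always hard. arXiv:1604.03243, 2016.
7. H. Ono and Y. K. Ng. Best fitting fixed-length substring patterns for a set of strings. In *Computing and Combinatorics (COCOON)*, 2005. doi:10.1007/11533719_26.
8. Y. Orenstein, D. Pellow, G. Marçais, R. Shamir, and C. Kingsford. Compact universal $k$-mer hitting sets. In *Algorithms in Bioinformatics (WABI)*, 2016.
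9. W. R. Pearson, G. Robins, D. E. Wrege, and T. Zhang. A new approach to primer selection in polymerase chain reaction experiments. In *Intelligent Systems for Molecular Biology (ISMB)*, 1995.
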